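# Privacy Amplification by Importance Sampling via Nested Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling speeds up private learning by keeping each data point with its own probability and reweighting the points that are kept. Fay, Mair and Sjölund bounded the resulting privacy loss of every point. In this paper, we give a simpler proof of their theorem. The probability of an output event is affine in the inclusion probability of a point. In terms of this affine function, the hypothesis and the conclusion of the theorem are the same inequality, required on $[0,1]$ and on a subinterval, respectively. Both directions of the privacy guarantee therefore follow by restriction, with no further estimate. The argument also covers approximate differential privacy, and the pure bound is attained for every privacy profile.

## 1 Introduction

Running a private mechanism on a random subset of the data saves computation and hides whether a given point was used. If each point is kept independently with probability $p$, an $\epsilon$-differentially private mechanism becomes $\log(1+p(e^\epsilon-1))$-differentially private (Li et al., 2012). Fay et al. (2024, Theorem 6) extended this result to importance sampling, where the probability, the weight and the privacy loss all depend on the point. The privacy guarantees of their sampling schemes rest on that theorem.

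The known elementary proofs are short, but they must deal with an asymmetry. Adding a point multiplies the probability of an event by at most $1-p+pe^{\epsilon}$ and by at least $1-p+pe^{-\epsilon}$, and these factors are generally not reciprocal. One remedy is an auxiliary inequality that compares them. Another is to treat the replacement of a point, which is symmetric but involves a third conditional probability and a longer chain of estimates (Ullman, 2017; Huang & Canonne, 2022).

We find that neither is needed. Fix the weight of a point, and let $h(s)$ be the probability of an output event when the point is included with probability $s$. Then $h$ is affine, say with slope $m$. For $t\ge0$ and $0<s\le1$,

$$
h(0)\text{ and }h(s)\text{ are within a factor }1+st
\quad\Longleftrightarrow\quad
|m|\le t\,h\ \text{ on }[0,s].
$$

With $t=e^\epsilon-1$, the hypothesis is the case $s=1$ and the conclusion is the case $s=p$. The theorem thus reduces to the inclusion $[0,p]\subseteq[0,1]$.

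This observation leads to the following results.

- We prove the amplification theorem in full from the definitions (Theorem 4, Appendix A.1).
- We obtain its $(\epsilon,\delta)$ version, which Fay et al. name as future work, by the same argument (Proposition 5).

For completeness, we also show that the pure bound is tight and derive the guarantee for privacy-constrained sampling.

## 2 Preliminaries

Let $\mathcal X$ be a set of possible points. Data sets are finite subsets of $\mathcal X$, and weighted data sets are finite subsets of $[1,\infty)\times\mathcal X$. For $K\ge1$, two numbers $a,b\ge0$ are *within a factor* $K$ if $a\le Kb$ and $b\le Ka$.

**Differential Privacy.** Differential privacy (Dwork et al., 2006) compares the output distributions of a mechanism with and without one point.

**Definition 1** (Indistinguishability). For $\epsilon\ge0$, distributions $P$ and $Q$ are *$\epsilon$-indistinguishable* if $P(Y)$ and $Q(Y)$ are within a factor $e^\epsilon$ for every event $Y$.

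**Personalized Differential Privacy.** The personalized variant lets the bound depend on the point (Jorgensen et al., 2015; Ebadi et al., 2015).

**Definition 2** (PDP). A mechanism $\mathcal M$ is *$\epsilon$-PDP* for a profile $\epsilon\colon\mathcal X\to\mathbb R_{\ge0}$ if $\mathcal M(\mathcal D)$ and $\mathcal M(\mathcal D\cup\{\mathbf x\})$ have $\epsilon(\mathbf x)$-indistinguishable distributions for all $\mathcal D$ and $\mathbf x$. A constant profile gives *$\epsilon$-DP*.

For a mechanism on weighted data sets, the added element is a pair $(w,\mathbf x)$ and the profile is written $\epsilon(w,\mathbf x)$.

**Importance Sampling.** We use the sampler of Fay et al. (2024).

**Definition 3** (Poisson Importance Sampling). Given $q\colon\mathcal X\to[0,1]$, the weighted data set $S_q(\mathcal D)$ is formed by keeping each $\mathbf x\in\mathcal D$ independently with probability $q(\mathbf x)$ and giving each kept point the weight $1/q(\mathbf x)$.

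The sampler's coins are independent of the internal randomness of any mechanism applied afterwards.

## 3 Privacy Amplification via Nested Intervals

Section 3.1 states the theorem and compares our argument with earlier ones. Section 3.2 treats approximate privacy and tightness, and Section 3.3 turns to the choice of sampling distribution. Appendix A contains the proofs, none of which relies on a cited result.

### 3.1 The amplification theorem

The following is Theorem 6 of Fay et al. (2024).

**Theorem 4** (Amplification by Importance Sampling). *For every $\epsilon$-PDP mechanism $\mathcal M$ on weighted data sets and every $q\colon\mathcal X\to[0,1]$, the mechanism $\mathcal M\circ S_q$ is $\psi$-PDP, where*

$$
\psi(\mathbf x)=\log\left(1+q(\mathbf x)\left(e^{\epsilon(w,\mathbf x)}-1\right)\right),\qquad w=\frac1{q(\mathbf x)}. \tag{1}
$$

If $q(\mathbf x)=0$, the weight is undefined and we read (1) as $\psi(\mathbf x)=0$.

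The elementary proofs, including ours, share a starting point. The output distribution is a mixture over the coin of $\mathbf x$, and the components of this mixture inherit the guarantee of $\mathcal M$. The proofs differ in what comes next. Write $p=q(\mathbf x)$ and $\epsilon=\epsilon(w,\mathbf x)$.

**The direct proof.** Fay et al. bound the mixture from above and appeal to the same argument for the lower bound. Carried out, that argument gives the factor $1-p+pe^{-\epsilon}$. Reaching (1) then takes a third step, namely

$$
(1-p+pe^{\epsilon})(1-p+pe^{-\epsilon})=1+p(1-p)(e^{\epsilon}+e^{-\epsilon}-2)\ge1 .
$$

**The symmetric proof.** Ullman's argument, as presented by Huang & Canonne (2022, Theorem 6.1), is written for replacement of a point and adapts to the present setting. It introduces three conditional probabilities and bounds one of them using the minimum of the other two. It then splits this minimum into two terms, estimates each term differently, and factors the result.

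**The interval proof.** Our argument has one equivalence, obtained by cancelling $s$, which is read once in each direction. It needs no separate lower bound, auxiliary inequality or chain of estimates. It also explains the form of (1). The number $e^\epsilon-1$ bounds the slope of $h$ relative to its value, and this bound persists when the interval shrinks.

### 3.2 Approximate privacy and tightness

Call $P$ and $Q$ *$(\epsilon,\delta)$-indistinguishable* if, for every event $Y$, we have $P(Y)\le e^\epsilon Q(Y)+\delta$ and $Q(Y)\le e^\epsilon P(Y)+\delta$. Using this notion in Definition 2, with a second nonnegative profile $\delta$, defines $(\epsilon,\delta)$-PDP. The slope condition simply becomes $|m|\le th+\delta$.

**Proposition 5.** *If $\mathcal M$ is $(\epsilon,\delta)$-PDP on weighted data sets, then $\mathcal M\circ S_q$ is $(\psi,\eta)$-PDP, with $\psi$ as in (1) and $\eta(\mathbf x)=q(\mathbf x)\,\delta(1/q(\mathbf x),\mathbf x)$.*

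Again, $\eta(\mathbf x)=0$ if $q(\mathbf x)=0$. In the pure case, a single mechanism attains (1) for all samplers, data sets and points.

**Proposition 6.** *For every profile $\epsilon\colon[1,\infty)\times\mathcal X\to\mathbb R_{\ge0}$, there is an $\epsilon$-PDP mechanism $\mathcal M$ with the following property. For all $q$, $\mathcal D$ and $\mathbf x\notin\mathcal D$, the smallest parameter for which $\mathcal M(S_q(\mathcal D))$ and $\mathcal M(S_q(\mathcal D\cup\{\mathbf x\}))$ are indistinguishable is $\psi(\mathbf x)$.*

### 3.3 Sampling under a privacy constraint

Fay et al. use (1) to minimize the expected sample size under a privacy budget $\epsilon^\star\ge0$. The weights that meet the budget at $\mathbf x$ form the set

$$
F_{\mathbf x}=\left\{w\ge1 : e^{\epsilon(w,\mathbf x)}\le1+w\left(e^{\epsilon^\star}-1\right)\right\}.
$$

For $\mathcal D=\{\mathbf x_1,\dots,\mathbf x_n\}$, their problem is therefore

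$$
\text{minimize}\quad\sum_{i=1}^n\frac1{w_i}\qquad\text{subject to}\quad w_i\in F_{\mathbf x_i}\ \text{ for all } i. \tag{2}
$$

**Corollary 7.** *If $\mathcal M$ is $\epsilon$-PDP and $w(\mathbf x)\in F_{\mathbf x}$ for all $\mathbf x$, then $\mathcal M\circ S_{1/w}$ is $\epsilon^\star$-DP. Problem (2) has a solution if and only if each $F_{\mathbf x_i}$ has a largest element. The solution is then unique and equals $w_i=\max F_{\mathbf x_i}$.*

In particular, each optimal weight depends only on its own point, as asserted in Theorem 10 of Fay et al. The two assumptions of that theorem say that $F_{\mathbf x}$ contains $1$ and is bounded. If $\epsilon(\cdot,\mathbf x)$ is also lower semicontinuous, then $F_{\mathbf x}$ is closed and its maximum exists. This covers the continuous profiles in their applications.

Some condition of this kind must be added to their existence claim. Take $\epsilon(w,\mathbf x)=\lfloor w\rfloor\log2$ and $\epsilon^\star=\log 2$. For $w\ge2$ we have $2^{\lfloor w\rfloor}\ge\lfloor w\rfloor+2>1+w$, and so $F_{\mathbf x}=[1,2)$. Both assumptions hold, but (2) has no minimizer on a nonempty data set. Theorem 4 is unaffected.

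## 4 Related Work

Amplification by sampling is implicit in Kasiviswanathan et al. (2008). Li et al. (2012) prove the sharp bound for uniform Poisson sampling and note that it scales both $e^\epsilon-1$ and $\delta$ by the sampling rate. Proposition 5 is the weighted, personalized form of their result. Jorgensen et al. (2015) use unequal probabilities to obtain personalized guarantees. Balle et al. (2018) treat several sampling schemes through couplings and divergences, and prove matching lower bounds. Proposition 6 is a personalized counterpart of those bounds. Fay et al. (2024) model their proof on the exposition of Steinke (2022).

The closest argument to ours is that of Ullman (2017), which Huang & Canonne (2022) present as a simpler alternative to Steinke's. It already writes $e^\epsilon$ as $1+(e^\epsilon-1)$ and uses that a mixture of two numbers is at least their minimum. Both facts also underlie our equivalence. Our contribution is the formulation in which the sampling probability cancels, so that hypothesis and conclusion become one condition on nested intervals. We are not aware of an earlier proof in this form.

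## 5 Conclusion

We proved the amplification theorem for Poisson importance sampling by restricting an inequality from $[0,1]$ to $[0,q(\mathbf x)]$. The same step handles addition and removal of a point, for both pure and approximate privacy. The argument uses that adding a point leaves the sampling of the other points unchanged. It would be interesting to find an equally direct treatment of samplers whose probabilities depend on the whole data set, such as those of Bun et al. (2022) and Miranda-Pascual et al. (2026).

## Appendix A: Proofs

Each result is recalled briefly before its proof.

### A.1 Theorem 4

*If $\mathcal M$ is $\epsilon$-PDP, then $\mathcal M\circ S_q$ is $\psi$-PDP with $\psi$ given by (1).*

*Proof.* Fix $\mathcal D$, $\mathbf x$ and an event $Y$. Assume $\mathbf x\notin\mathcal D$ and $q(\mathbf x)>0$, since otherwise adding $\mathbf x$ changes nothing. Put $w=1/q(\mathbf x)$, $t=e^{\epsilon(w,\mathbf x)}-1$ and $Z=S_q(\mathcal D)$, and let $m$ be the slope of the affine function

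$$
h(s)=(1-s)\Pr[\mathcal M(Z)\in Y]+s\Pr[\mathcal M(Z\cup\{(w,\mathbf x)\})\in Y].
$$

The coin of $\mathbf x$ is independent of $Z$, so $h(0)$ and $h(q(\mathbf x))$ are the probabilities of $Y$ under $\mathcal M\circ S_q$ on $\mathcal D$ and on $\mathcal D\cup\{\mathbf x\}$.

For $0<s\le1$, the smaller of $h(0)$ and $h(s)$ is $\min_{[0,s]}h$, and the larger exceeds it by $s|m|$. Cancelling $s$ gives

$$
h(0)\text{ and }h(s)\text{ are within a factor }1+st
\quad\Longleftrightarrow\quad
|m|\le t\,h\ \text{ on }[0,s]. \tag{3}
$$

At $s=1$, the left side is the guarantee of $\mathcal M$, averaged over the finitely many values of $Z$. Hence the right side holds on $[0,1]$, and so on $[0,q(\mathbf x)]$. At $s=q(\mathbf x)$, the left side is the claim. $\square$

### A.2 Proposition 5

*If $\mathcal M$ is $(\epsilon,\delta)$-PDP, then $\mathcal M\circ S_q$ is $(\psi,\eta)$-PDP.*

*Proof.* Keep the notation of A.1 and write $\delta=\delta(w,\mathbf x)$. The same cancellation gives

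$$
\max\{h(0),h(s)\}\le(1+st)\min\{h(0),h(s)\}+s\delta
\quad\Longleftrightarrow\quad
|m|\le t\,h+\delta\ \text{ on }[0,s].
$$

Averaging the two privacy inequalities of $\mathcal M$ over $Z$ gives the left side at $s=1$. Restricting the right side gives the left side at $s=q(\mathbf x)$, which is the claim. $\square$

### A.3 Proposition 6

*For every profile $\epsilon$, some $\epsilon$-PDP mechanism attains (1) for all $q$, $\mathcal D$ and $\mathbf x\notin\mathcal D$.*

*Proof.* For a weighted data set $W$, let $\sigma(W)=\sum_{(v,\mathbf z)\in W}\epsilon(v,\mathbf z)$ and $\mathcal M(W)=\sigma(W)+\zeta$, where $\zeta$ has density $\frac12e^{-|u|}$. A shift by $c\ge0$ changes this density by a factor between $e^{-c}$ and $e^c$, so $\mathcal M$ is $\epsilon$-PDP.

The case $q(\mathbf x)=0$ is immediate. Otherwise, choose $y$ at least as large as $\sigma(W)$ for each of the finitely many samples $W$ that can arise from $\mathcal D$ or $\mathcal D\cup\{\mathbf x\}$. For these samples, the event $Y=[y,\infty)$ satisfies $\Pr[\mathcal M(W)\in Y]=\frac12e^{\sigma(W)-y}$. In the notation of A.1, this gives $h(1)=(1+t)h(0)>0$. Therefore

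$$
h(q(\mathbf x))=(1+q(\mathbf x)t)\,h(0)=e^{\psi(\mathbf x)}h(0).
$$

No parameter below $\psi(\mathbf x)$ is valid, and $\psi(\mathbf x)$ is valid by Theorem 4. $\square$

### A.4 Corollary 7

*Weights in $F_{\mathbf x}$ give $\epsilon^\star$-DP, and a vector solves (2) exactly when $w_i=\max F_{\mathbf x_i}$ for all $i$.*

*Proof.* For $q=1/w$, the condition $w(\mathbf x)\in F_{\mathbf x}$ says that $\psi(\mathbf x)\le\epsilon^\star$, so Theorem 4 gives the first claim. The feasible region of (2) is the product of the sets $F_{\mathbf x_i}$, and the objective is strictly decreasing in each coordinate. Hence a feasible vector is optimal exactly when each coordinate is the largest element of its set. $\square$
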